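# UNWINDING THE SPINDLE: OPTIMAL POSITION CODES UNDER THE CAUSAL MASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transformers trained to copy the token at a prescribed offset arrange their keys on a circle, which has been explained as the planar code of largest margin. That explanation lets each key compete with all the others. Under a causal mask, a key retrieved at offset at most $D$ competes with its whole past but with only $D$ successors. We ask which geometry is then optimal.

For $N$ planar keys we determine the best margin up to a factor $1+o(1)$, uniformly in $D$. It is $(4\pi/(3N))^{2/3}$ for $D\ll N^{1/3}$ and $2\pi^2/D^2$ for $D\gg N^{1/3}$, against $2\pi^2/N^2$ for the circle. The crossover is explicit and is attained by outward spirals that mix two angular spacings in the ratio $\sqrt2$. For rotary embeddings with $m$ frequencies, the best margin is $\min\{N^{-2/(m+1)},(N(D+1))^{-1/m}\}$ up to absolute constants. It is attained by detuning one frequency and turning the query away from its target.

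## 1 INTRODUCTION

Retrieving a token at a fixed offset is among the simplest jobs of an attention head. *The Fates' Spindle* (Anonymous, 2026) isolates it in a task called XoM. It reports that five positional encodings lead to one solution: the keys turn once around a circle, and each query points at its target. It proves that the resulting margin $1-\cos(2\pi/N)$ is optimal among keys on the unit circle, and it designs multifrequency rotary embeddings (RoPE) with larger margins.

These optimality results assume *complete competition*, in which every key is a distractor for every other. The authors note that causal XoM violates this assumption. One might expect the mask to change only a constant, since it removes at most half of the constraints. We show that it changes the exponent, and that the change is governed by the largest offset.

We address three questions:

1. *What is the best planar arrangement of keys under the causal mask?*
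2. *What is the best margin of a rotary code, and which frequencies attain it?*
3. *When is one turn per context the best single frequency?*

The answers are as follows.

- **The planar optimum for every offset range.** We find the optimal margin with its leading constant, uniformly in the largest offset. One endpoint gives the sharp asymptotics of the convexified packing number of the disc.
- **The rotary optimum in every dimension.** We prove upper and lower bounds that match up to absolute constants for all lengths, offset ranges and numbers of frequencies.
- **A threshold for the observed frequency.** The frequency $2\pi/N$ is asymptotically the best single frequency exactly when the offsets reach half of the context.

## 2 PRELIMINARIES

### 2.1 Causal codes

Throughout, $N\ge2$, $0\le D<N$, and $n=D+1$. An *$(N,D)$ code of margin $\gamma>0$* consists of keys $k_0,\dots,k_{N-1}$ in a Euclidean unit ball and unit queries $q_0,\dots,q_{N-1}$ such that

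$$q_t\cdot(k_t-k_j)\ge\gamma\qquad\text{whenever } j\le t+D,\ j\ne t. \tag{1}$$

Complete competition is the case $D=N-1$. Let $\Gamma(N,D)$ be the largest margin in the plane. Let $\Gamma^{\rm rot}_m(N,D)$ be the largest margin for rotary keys

$$k_j=\bigoplus_{r=0}^{m-1}\mathsf R(j\omega_r)u_r\in\mathbb R^{2m},$$

where $\mathsf R$ denotes plane rotation and the $\omega_r$ and $u_r$ are free.

### 2.2 Relation to XoM

In XoM, a marker at position $i$ carries an offset $\delta\in\{2,6,\dots,D\}$ and must select position $i-\delta$ from $\{0,\dots,i\}$. We adopt the source's idealization that keys depend on position alone.

Let the context length be $L\ge D+4$. Every $(L,D)$ code solves the task with the same margin. Conversely, each $t\le L-4$ is the target of a marker at some position $i\ge\min(t+D,L-4)$. The first $L-3$ keys of any solution therefore form an $(L-3,D)$ code. Thus the planar XoM optimum lies between $\Gamma(L,D)$ and $\Gamma(L-3,D)$, and likewise for rotary keys.

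## 3 THE OPTIMAL PLANAR GEOMETRY

### 3.1 The margin for every offset range

For $0<\nu\le\sqrt2\pi$, define

$$c(z)=1+\frac{\sqrt2-1}{4}\max(2-z,0),\qquad \Psi(\nu)=\int_{\nu^2/(2\pi^2)}^{1}\frac{2\pi\sqrt r}{c(2\pi\sqrt r/\nu)}\,dr,$$

and set $\Psi(0)=4\pi/3$. The function $\Psi$ is continuous and decreases strictly to $\Psi(\sqrt2\pi)=0$. Hence

$$N\gamma_*^{3/2}=\Psi(n\sqrt{\gamma_*}) \tag{2}$$

has a unique solution $\gamma_*\in(0,2\pi^2/n^2)$. Our main result, Theorem B.2, states that **$\Gamma(N,D)=(1+o(1))\gamma_*$ as $N\to\infty$, uniformly in $D$.** In particular,

$$\Gamma(N,D)\sim\begin{cases}\left(\dfrac{4\pi}{3N}\right)^{2/3},& D/N^{1/3}\to0,\\[3mm] \dfrac{2\pi^2}{D^2},& D/N^{1/3}\to\infty.\end{cases} \tag{3}$$

To leading order, lengthening the context costs no margin until $N$ is comparable to $D^3$.

### 3.2 The circle opens into a spiral

Planar keys of unit norm have margin at most $2\pi/N$, because two of them are that close. Reaching $N^{-2/3}$ therefore requires varying norms. When $D=o(N^{1/3})$, the growth is forced. In every asymptotically optimal code, the first $t$ keys have a convex hull with the area and perimeter of a disc of radius $(t/N)^{2/3}$, up to $o(1)$ (Corollary B.3).

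The gain is visible at the source's experimental sizes. For $N=300$ and $D=78$, the circle has margin $0.00022$, whereas an Archimedean spiral has margin above $0.003$ (Remark B.4).

### 3.3 Two spacings coexist

The following picture explains the function $c$. Place a layer of keys at radius $r$ with angular spacing $z\sqrt{\gamma/r}$, where $\sqrt2\le z\le2$. A staggered layer can follow at radial distance $\gamma(1-z^2/8)$, so each key uses area proportional to $z-z^3/8$.

The cheapest choice is $z=2$. However, a layer must hold about $D$ keys, which forces a smaller average spacing at small radii. Since the cost is strictly concave, **mixing the two extreme spacings beats an even intermediate spacing.** The function $c$ is the chord of the cost on $[\sqrt2,2]$. Appendix A shows that no code does asymptotically better, layered or not.

## 4 THE OPTIMAL FREQUENCIES FOR ROPE

### 4.1 Aligned queries are not optimal

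Put $G=\max\{N^{2/(m+1)},(Nn)^{1/m}\}$. Theorems C.1 and C.2 give

$$\frac1{76\,G}\le\Gamma^{\rm rot}_m(N,D)\le\frac{3328}{G}\qquad\text{for all } m,N,D. \tag{4}$$

Under complete competition the order is $N^{-2/m}$. For $n\le N^{(m-1)/(m+1)}$ it is $N^{-2/(m+1)}$, so **in this range the mask is worth exactly one additional frequency.**

Aligned queries forfeit this gain. Their scores are even functions of relative position, so their margin is at most $\Gamma^{\rm rot}_m(N,N-1)$. This applies to the source's Geometric RoPE code.

### 4.2 An explicit allocation

Set $b=\lceil\sqrt G\rceil$, $E=\max\{2,\lceil n/b^{m-1}\rceil\}$, and

$$\omega_0=\frac{2\pi}{E}\Big(1+\frac1{4N}\Big),\qquad \omega_r=\frac{2\pi}{Eb^r}\quad(1\le r<m). \tag{5}$$

This is a geometric schedule whose fastest channel is slightly detuned. In that channel the query is turned by $\pi/(2E)$. With the amplitudes given in Theorem C.2, the margin is at least $1/((m+3)G)$. The detuning lowers the scores of past aliases of the target, and the mask hides the future aliases.

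### 4.3 When one turn is best

Let $n_*=\min(n,N/2)$. As $n\to\infty$, Theorem C.3 gives

$$\Gamma^{\rm rot}_1(N,D)\sim\frac{\pi^2}{2n_*(N-n_*)}. \tag{6}$$

This matches the circle exactly when $D\ge(1/2-o(1))N$. The source's main experiment has $L=100$ and $D=78$. There, the finite bound in Theorem C.3 puts the circle within 7% of the best single frequency.

## 5 LIMITATIONS

The results describe optimal representations and make no claim about what training selects. They concern one head, with no additive bias and with keys that depend only on position. The constants in (4) are not optimized. The mask gains at most a factor of order $N^{2/(m(m+1))}$ there, so it matters mainly when few rotary planes carry position. Unrestricted keys in dimension three and above are not treated.

## 6 CONCLUSION

Under a causal mask, the best position code depends on the offset range as well as the context length. In the plane, the circle is one endpoint of a family of spirals whose margins are given by (2). For rotary codes, a detuned channel exploits the same asymmetry, and (4) shows that no other allocation improves the order.

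## 7 RELATED WORK

Anonymous (2026) supplies the objective and the complete competition benchmarks. Barbero et al. (2024) construct offset heads for RoPE (Su et al., 2024), and Jerad et al. (2026) certify their range using aligned queries. Weller et al. (2025) and Bangachev et al. (2026) relate dimension to margin in unordered retrieval. Our constructions use familiar devices: key norms vary with position in xPos (Sun et al., 2023), and the detuned channel imitates the linear penalty of ALiBi (Press et al., 2021).

The case $D=0$ is the convexified packing of Artstein et al. (2004), who also mention the case $D=N-1$. They bound such packing numbers on a logarithmic scale. For the disc, (3) gives $\hat M(B,\gamma B)\sim\frac{4\pi}3\gamma^{-3/2}$. We claim the constant and the dependence on $D$ as new, but not the exponent $3/2$. Counting vertices through affine length is an established method (Rényi & Sulanke, 1963; Bárány, 1997). The order $N^{-2/m}$ in the unmasked rotary problem is classical torus packing (see Siqueira & Costa, 2008), and our random cyclic code is a standard averaging argument.

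# APPENDIX

## A THE PLANAR UPPER BOUND

### A.1 Notation and a potential

A compact convex set $K$ in the unit disc has area $A$, perimeter $P$, and support function $h_K$. The perimeter of a segment is twice its length. We use three classical facts (Schneider, 2014):

- Cauchy's formula $P=\int_{S^1}h_K$.
- The isoperimetric inequality $4\pi A\le P^2$.
- The affine isoperimetric inequality $\Omega^3\le8\pi^2A$, where $\Omega=\int_{\partial K}(\text{curvature})^{1/3}ds$.

A parabolic arc contributes $2T^{1/3}$ to $\Omega$, where $T$ is the area of the triangle formed by its chord and end tangents.

Define

$$\rho=\sqrt{A/\pi},\qquad R=P/(2\pi),\qquad \sigma=\sqrt{\rho R}.$$

These quantities increase with $K$, and $\rho\le\sigma\le R\le1$. For $K\subseteq K'$, primes refer to $K'$ and $\Delta$ denotes the increment.

**Lemma A.1 (Potential).** *If $K\subseteq K'$, then $\sqrt{\Delta A\,\Delta P}\le2\pi\sqrt{\rho'}\,\Delta\sigma$.*

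*Proof.* We have $\Delta A\le2\pi\rho'\Delta\rho$ and $\Delta P=2\pi\Delta R$. By Cauchy–Schwarz, $\sqrt{\rho R}+\sqrt{\Delta\rho\,\Delta R}\le\sqrt{\rho'R'}$. □

### A.2 The cost of one key

**Lemma A.2 (One key).** *Let $q$ be a unit vector with $q\cdot(p-x)\ge\gamma$ for all $x\in K$, and let $K'=\operatorname{conv}(K\cup\{p\})$. Then*

$$\gamma^{3/2}\le\sqrt{\Delta A\,\Delta P}+\tfrac12\sqrt\gamma\,\Delta P.$$

*Proof.* The line $q\cdot(p-x)=\gamma$ cuts from $K'$ a triangle of height $\gamma$ and base $\ell\ge0$. The remaining convex set contains $K$. Thus $\Delta A\ge\gamma\ell/2$ and $\Delta P\ge\sqrt{\ell^2+4\gamma^2}-\ell$, so

$$4\gamma^2\le(\Delta P)^2+2\ell\,\Delta P\le(\Delta P)^2+4\Delta A\,\Delta P/\gamma.$$

Multiply by $\gamma/4$ and take square roots. □

### A.3 The cost of a block

Write $r_\nu=\nu^2/(2\pi^2)$.

**Lemma A.3 (One block).** *Consider planar codes with $\gamma\to0$ and $n\sqrt\gamma\to\nu\in(0,\infty)$. Take a block of $n$ consecutive keys. Let $K$ be the hull of the earlier keys, and let $K'$ be the hull after adding the block. Uniformly over blocks:*

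*(i) $\rho'\ge r_\nu-o(1)$.*

*(ii) If at least $n$ keys precede the block, then*

$$\sqrt{\Delta A\,\Delta P}\ge(1-o(1))\,n\gamma^{3/2}\,c\big(2\pi\sqrt{\rho'}/\nu\big).$$

*Proof.* Only keys up to the end of the block are considered. By (1), each block key is separated from all the other keys by its query, with margin $\gamma$. The block keys are therefore vertices of $K'$, in the same cyclic order as their queries.

**Step 1: cells.** A *cell* consists of two cyclically consecutive queries $q,q'$ and their keys $p,p'$. Let $\alpha$ be the counterclockwise angle from $q$ to $q'$, and let $\ell=\|p'-p\|$. Call the cell *good* if $\alpha\le\epsilon:=\gamma^{1/4}$. At most $2\pi/\epsilon=o(n)$ cells are not good.

In a good cell, $q\cdot(p'-p)\le-\gamma$ and $q'\cdot(p'-p)\ge\gamma$. Hence the chord $pp'$ has a unit normal $u$ strictly between $q$ and $q'$. It splits $\alpha$ into angles $a$ and $b$ with $\ell\sin a\ge\gamma$ and $\ell\sin b\ge\gamma$. Define the *spacing* $z>0$ of the cell by

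$$\gamma z^2=\frac{4\ell\sin a\sin b}{\sin a+\sin b}.$$

Then $z\ge\sqrt2$ and $\gamma z^2\le\ell(\sin a+\sin b)\le\ell\alpha$.

**Step 2: the mean spacing.** The chord and the supporting lines normal to $q,q'$ bound a triangle of area

$$T=\frac{\ell^2\sin a\sin b}{2\sin\alpha}\le\epsilon\ell.$$

Since $\sin\alpha\le\sin a+\sin b$, we have $\gamma z^2\le8T/\ell$. Multiplying by $\gamma z^2\le\ell\alpha$ gives

$$\sqrt\gamma\,z\le(2T^{1/3})^{3/4}\alpha^{1/4}.$$

Take the polygon spanned by the block. Replace each good side by the parabolic arc tangent to the two supporting lines at its endpoints. The tangent still turns monotonically, so the result is convex. Its area is at most $\pi\rho'^2+2\pi\epsilon$, and its affine length is $\Omega=\sum_{\rm good}2T^{1/3}$. Hölder's inequality and the affine isoperimetric inequality give

$$\sqrt\gamma\sum_{\rm good}z\le\Omega^{3/4}(2\pi)^{1/4}\le2\pi(\rho'^2+2\epsilon)^{1/4}.$$

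The mean spacing $\bar z$ of the good cells therefore satisfies

$$\sqrt2\le\bar z\le2\pi\sqrt{\rho'}/\nu+o(1). \tag{A.1}$$

This proves (i).

**Step 3: dividing the increments among cells.** Assume that $n$ keys precede the block. By (i), the area of $K$ is bounded below. Since $K$ lies in the unit disc, it contains a disc of some fixed radius $r_0>0$. Call its center $x_0$.

Put $f=h_{K'}-h_K\ge0$, so that $f(q),f(q')\ge\gamma$. For a good cell, let $J$ be the integral of $f$ over the directions from $q$ to $q'$. Let $I=\int w\,ds$ over the arc of $\partial K'$ from $p$ to $p'$, where

$$w(x)=\max\{0,\ \gamma-q\cdot(p-x),\ \gamma-q'\cdot(p'-x)\}\le\gamma.$$

We claim that

$$\Delta P\ge\sum_{\rm good}J,\qquad \Delta A\ge(1-o(1))\sum_{\rm good}I. \tag{A.2}$$

The first bound follows from Cauchy's formula. For the second, let $x$ be a point of the arc with outer normal $v$, and put $H=v\cdot(x-x_0)\ge r_0$. Since $v$ lies between $q$ and $q'$, both $q\cdot(x-x_0)$ and $q'\cdot(x-x_0)$ are at most $H+2\epsilon$. Consequently,

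$$x-\lambda(x-x_0)\in K'\setminus K\qquad\text{for }0\le\lambda<\frac{w(x)}{H+2\epsilon}.$$

These radial coordinates are injective and have area element $(1-\lambda)H\,d\lambda\,ds$. Integrating, with $\lambda\le\gamma/r_0$, proves the claim.

To estimate $J$, consider an arc of directions of length $\beta<\pi$, with endpoints $v_0,v_1$, inside the normal cone of a vertex of $K'$. On this cone $h_{K'}$ is linear, so $f$ is concave and positively homogeneous. The direction at angle $\varphi$ from $v_0$ is $(\sin(\beta-\varphi)v_0+\sin\varphi\,v_1)/\sin\beta$. Integration over the arc gives

$$\int f\ge\big(f(v_0)+f(v_1)\big)\tan\frac\beta2\ge\big(f(v_0)+f(v_1)\big)\frac\beta2. \tag{A.3}$$

**Step 4: every good cell has $\sqrt{IJ}\ge\gamma^{3/2}c(z)$.**

*Suppose $z<2$.* The chord contains a point $x^*$ with

$$q\cdot(p-x^*)=q'\cdot(p'-x^*)=\gamma z^2/4.$$

Put $w^*=\gamma(1-z^2/4)>0$. Every key $y$ other than $p,p'$ satisfies $q\cdot(x^*-y)\ge w^*$ and $q'\cdot(x^*-y)\ge w^*$. The vector $u$ is a positive combination of $q,q'$ with coefficient sum at least one, so $u\cdot(x^*-y)\ge w^*$. Thus the chord is an edge of $K'$, and $f(u)\ge w^*$.

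Along this edge, $w$ falls linearly from $\gamma$ to $w^*$ and then rises linearly to $\gamma$. Hence $I=\ell(\gamma+w^*)/2$. Applying (A.3) on both sides of $u$ gives $J\ge\alpha(\gamma+w^*)/2$. Therefore

$$\sqrt{IJ}\ge\sqrt{\ell\alpha}\,\gamma(1-z^2/8)\ge\gamma^{3/2}(z-z^3/8)\ge\gamma^{3/2}c(z). \tag{A.4}$$

The last step holds because $z-z^3/8$ is concave and agrees with $c$ at $\sqrt2$ and $2$.

*Suppose $z\ge2$.* Let $a_0>0$ be the angle from $q$ to the normal of the arc's first edge. Let $b_0>0$ be the angle from the normal of its last edge to $q'$. Then $a_0+b_0\le\alpha$, and (A.3) gives $J\ge\gamma(a_0+b_0)/2$.

The first edge ends at another key, so it contains a segment of length $\gamma/\sin a_0$ starting at $p$. The integral of $w$ on that segment is at least $\gamma^2/(2\sin a_0)$. The same holds at $p'$ with $b_0$.

These two segments have disjoint interiors. This is clear if the edges differ. Otherwise the edge is the chord, and $z\ge2$ says exactly that $\gamma/\sin a+\gamma/\sin b\le\ell$. Hence

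$$IJ\ge\frac{\gamma^3}4\Big(\frac1{a_0}+\frac1{b_0}\Big)(a_0+b_0)\ge\gamma^3=\gamma^3c(z)^2.$$

**Step 5: summation.** By (A.2), Cauchy–Schwarz and convexity of $c$,

$$\sqrt{\Delta A\,\Delta P}\ge(1-o(1))\sum_{\rm good}\sqrt{IJ}\ge(1-o(1))\,n\gamma^{3/2}c(\bar z).$$

The function $c$ is nonincreasing, Lipschitz and at least one. Thus (A.1) proves (ii). □

### A.4 The total length

**Proposition A.4 (Length bound).** *For planar codes with $\gamma\to0$ and $n\sqrt\gamma\to\nu\in[0,\infty)$, one has $\nu\le\sqrt2\pi$ and $N\gamma^{3/2}\le\Psi(\nu)+o(1)$.*

*Proof.* Suppose $\nu=0$. Add the keys one at a time, and leave out of the count the at most $\gamma^{-1/2}$ steps with $\Delta\sigma>\sqrt\gamma$. Since $\sum\Delta P\le2\pi$, Lemmas A.1 and A.2 give

$$N\gamma^{3/2}\le\sum2\pi\sqrt{\rho'}\,\Delta\sigma+o(1)\le\int_0^12\pi\sqrt r\,dr+o(1). \tag{A.5}$$

The second inequality uses $\rho'\le\sigma'$ and the vanishing mesh. The integral is $\Psi(0)$.

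Suppose $\nu>0$. Lemma A.3(i) gives $r_\nu\le1$, that is, $\nu\le\sqrt2\pi$. Divide the keys into blocks of length $n$. Leave out of the count the first block, any incomplete last block, and all blocks with $\Delta\sigma>\gamma^{1/4}$. These contain $O(\gamma^{-3/4})$ keys in total.

The function $\psi(r)=2\pi\sqrt r/c(2\pi\sqrt r/\nu)$ is continuous and increasing. By Lemmas A.1 and A.3, each remaining block satisfies

$$(1-o(1))\,n\gamma^{3/2}\le\psi(\rho')\,\Delta\sigma\le\psi(\sigma')\,\Delta\sigma.$$

The intervals $(\sigma,\sigma')$ are disjoint, have length $o(1)$, and lie in $[r_\nu-o(1),1]$. Summing proves the bound. □

## B SPIRALS AND THE PLANAR OPTIMUM

### B.1 A matching construction

**Proposition B.1 (Spiral with two spacings).** *Fix $0<\nu<\sqrt2\pi$. As $\gamma\to0$, there are planar codes of margin $(1-o(1))\gamma$ with*

$$D\ge(\nu-o(1))\gamma^{-1/2},\qquad N=(\Psi(\nu)+o(1))\gamma^{-3/2}.$$

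*Proof.* Let $S=\lceil\gamma^{-1/8}\rceil$. Choose $S$ equal angular sectors separated by gaps of angle $\gamma^{1/4}$. Each sector has width $(1-o(1))2\pi/S$ and a *height*, initially $r_\nu$. Keys are added in epochs, and every query is radial: $q_t=k_t/\|k_t\|$.

**One epoch.** Let $r$ be the least height at the start of the epoch. A *row of type* $z\in\{\sqrt2,2\}$ consists of the points of one sector at a given radius whose angles lie in a given coset of $z\sqrt{\gamma/r}\,\mathbb Z$. It has $(1+o(1))2\pi\sqrt{r/\gamma}/(Sz)$ points, listed by increasing angle.

Put $\zeta=\min(2,2\pi\sqrt r/\nu)\in[\sqrt2,2]$, and define $\theta\in[0,1]$ by the first identity below. The second follows by substitution.

$$\frac\theta{\sqrt2}+\frac{1-\theta}2=\frac1\zeta,\qquad \zeta\Big(\frac12+\frac\theta4\Big)=c(\zeta). \tag{B.1}$$

Assign type $\sqrt2$ to the $\lfloor\theta S\rfloor$ lowest sectors and type $2$ to the others.

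The epoch has rounds $0,\dots,S$, each visiting the sectors in the same cyclic order. Consider a sector of height $H$ and type $z$.

- In round $0$ it receives a row of type $\sqrt2$ at radius $H+\gamma$.
- In round $i\ge1$ it receives a row of type $z$ at radius $H+2\gamma+ih_z$, where $h_z=\gamma(1-z^2/8)$. The coset moves by half a spacing between successive such rounds.

The last radius becomes the sector's new height. Stop before an epoch would leave the unit disc.

**The heights stay close.** The lowest sectors rise by exactly $S\gamma/4$ more than the others. By induction, any two heights differ by at most $S\gamma/4$. Radii used in one epoch, or in two consecutive epochs, therefore differ by $O(S\gamma)$.

**The offset range.** Between successive rows of a sector, every other sector receives one row. Each of these rows has either the type assigned to its sector in one common epoch, or the denser type $\sqrt2$. By (B.1), together they contain at least

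$$(1-o(1))\,2\pi\sqrt{r/\gamma}/\zeta\ge(\nu-o(1))\gamma^{-1/2}$$

keys. Take $D$ to be the least such count. Then no key competes with a later row of its own sector.

**The margin.** Fix a key in a row of type $z$, and write $\alpha=z\sqrt{\gamma/r}$. There are four kinds of competitor.

- A key in the same row has score gap at least $r(1-\cos\alpha)\ge(1-o(1))\gamma$.
- In a round $i\ge2$, a key in the sector's preceding row has gap at least $h_z+r(1-\cos(\alpha/2))=(1-o(1))\gamma$.
- Any other earlier key in the sector has radius smaller by at least $\gamma$, since $2h_z\ge\gamma$.
- A competitor in another sector has gap at least $r_\nu(1-\cos\gamma^{1/4})-O(S\gamma)$, which exceeds $\gamma$ for small $\gamma$.

**The length.** An epoch adds $(1+o(1))S\cdot2\pi\sqrt{r/\gamma}/\zeta$ keys. It raises the mean height by $(1+o(1))S\gamma(1/2+\theta/4)$. By (B.1), the number of keys per unit height is

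$$(1+o(1))\,\gamma^{-3/2}\frac{2\pi\sqrt r}{c(2\pi\sqrt r/\nu)}.$$

Summing from $r_\nu$ to $1-o(1)$ gives the stated length. □

### B.2 The optimal margin

**Theorem B.2 (Planar optimum).** *With $\gamma_*$ defined by (2), $\Gamma(N,D)/\gamma_*\to1$ as $N\to\infty$, uniformly over $0\le D<N$. In particular, (3) holds.*

*Proof.* Take any sequence of pairs $(N,D)$ with $N\to\infty$. Then $\gamma_*\to0$. By compactness it suffices to treat subsequences with $n\sqrt{\gamma_*}\to\nu\in[0,\sqrt2\pi]$. Along these, $N\gamma_*^{3/2}\to\Psi(\nu)$.

Suppose that, for some $\lambda>1$, margin $\lambda^2\gamma_*$ is attainable infinitely often. Proposition A.4 gives $\lambda\nu\le\sqrt2\pi$, so $\Psi(\nu)>0$. It also gives $\lambda^3\Psi(\nu)\le\Psi(\lambda\nu)\le\Psi(\nu)$, a contradiction.

Now let $0<\lambda<1$. Since $\Psi(\lambda\nu)>\lambda^3\Psi(\nu)$, we may choose $\nu'\in(\lambda\nu,\sqrt2\pi)$ with $\Psi(\nu')>\lambda^3\Psi(\nu)$. Apply Proposition B.1 with $\nu'$ and $\gamma=\lambda^2\gamma_*$. The resulting code eventually has length at least $N$ and offset range at least $D$. Its first $N$ keys show that $\Gamma\ge(\lambda^2-o(1))\gamma_*$. Let $\lambda\to1$.

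For (3), note that $\gamma_*\le\min\{(4\pi/(3N))^{2/3},2\pi^2/n^2\}$. If $n^3/N\to0$, this forces $\nu=0$. If $n^3/N\to\infty$, it forces $\Psi(\nu)=0$, so $\nu=\sqrt2\pi$. □

### B.3 The structure of optimal codes

**Corollary B.3 (Forced growth and spacing).** *Consider planar codes of margin $\gamma\sim\Gamma(N,D)$ as $N\to\infty$.*

*(i) If $D=o(N^{1/3})$, the hull of the first $t$ keys has both $\rho_t$ and $R_t$ equal to $(t/N)^{2/3}+o(1)$, uniformly in $t$.*

*(ii) If $D/N^{1/3}$ has a positive finite limit, divide the code into blocks of length $n$. For each fixed $\delta>0$, only $o(N)$ good cells have spacing in $[\sqrt2+\delta,2-\delta]$.*

*Proof.* (i) Apply the summation (A.5) separately before and after time $t$. Since $N\gamma^{3/2}\to4\pi/3$,

$$\frac tN\le\frac32\int_0^{\sigma_t}\sqrt{\min(r,\rho_t)}\,dr+o(1),\qquad 1-\frac tN\le1-\sigma_t^{3/2}+o(1).$$

Together these give $\sigma_t^{3/2}=t/N+o(1)$ and $\int_{\rho_t}^{\sigma_t}(\sqrt r-\sqrt{\rho_t})\,dr=o(1)$. Hence $\rho_t=\sigma_t-o(1)$. For $R_t$, use $R_t=\sigma_t^2/\rho_t$ when $t/N$ is bounded below, and monotonicity for smaller $t$.

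(ii) By strict concavity, each such cell has a surplus of at least $e_\delta\gamma^{3/2}$ in the last step of (A.4), for some $e_\delta>0$. Suppose there are $N_\delta$ such cells. Keeping the surplus in the proof of Proposition A.4, and using $c\le2$, gives

$$(N+e_\delta N_\delta/2)\gamma^{3/2}\le\Psi(\nu)+o(1).$$

Since $N\gamma^{3/2}\to\Psi(\nu)>0$, it follows that $N_\delta=o(N)$. □

*Remark B.4 (A finite example).* Let $N=300$, $D=78$, $\alpha=2\pi/80$, and $g=1-\cos\alpha$. Place $k_t$ at angle $t\alpha$ and radius $s_t=1-(299-t)g/80>0.988$, and use radial queries. Earlier keys have gap at least $s_tg$. The next key has gap at least $(s_t-1/80)g$. The other visible successors have gap at least $s_t(1-\cos2\alpha)-g>g$. The margin therefore exceeds $0.975g>0.003$.

## C ROTARY CODES

For rotary keys and a unit query, $q_t\cdot k_{t+j}=F(j\omega)$, where

$$F(\theta)=\sum_{r=0}^{m-1}A_r\cos(\theta_r-\phi_r),\qquad A_r\ge0,\quad\sum_rA_r\le1.$$

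Conversely, any such $F$ with $\sum_rA_r=1$ is realized at every $t$ by

$$u_r=\sqrt{A_r}\,(1,0)^\top,\qquad q_t=\bigoplus_r\mathsf R(t\omega_r+\phi_r)u_r.$$

Our upper bounds allow arbitrary queries. Our constructions use only one query vector per offset before rotation.

### C.1 An upper bound for all frequencies

**Theorem C.1 (Rotary upper bound).** *For all $m,N,D$,*

$$\Gamma^{\rm rot}_m(N,D)\le64\min\Big\{N^{-2/(m+1)},\ \Big(\frac{52}{Nn}\Big)^{1/m}\Big\}.$$

*Proof.* Take a code of margin $\gamma$, so that $0<\gamma\le2$. Put $D'=\lfloor D/2\rfloor$ and consider the target $t=N-1-D'$. Then $t\ge D'$, $t+1\ge N/2$, and $D'+1\ge n/2$. Its score satisfies

$$F(j\omega)\le F(0)-\gamma\qquad(-t\le j\le D',\ j\ne0). \tag{C.1}$$

Let $g=\nabla F(0)$, $\kappa=\|g\|_1\le1$, and $h=\sqrt\gamma$. Taylor's theorem gives

$$F(\theta)\ge F(0)+g\cdot\theta-\tfrac12\|\theta\|_\infty^2. \tag{C.2}$$

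Partition $(\mathbb R/2\pi\mathbb Z)^m$ into $W=\lceil2\pi/h\rceil^m\le(8/h)^m$ cubes of side at most $h$. We count points in these cubes twice.

**The past requires a large gradient.** Suppose $j\omega$ and $j'\omega$ share a cube, where $0\le j<j'\le t$. Their difference is represented by some $\theta$ with $\|\theta\|_\infty\le h$. By (C.1) and (C.2), $g\cdot\theta\le-\gamma/2$. The linear function defined by $g$ varies by at most $\kappa h$ on a cube. Hence

$$t+1\le W(1+2\kappa/h). \tag{C.3}$$

**The visible future requires a small gradient.** Choose $v\in\{\pm1\}^m$ with $g\cdot v=\kappa$. We claim that the points

$$j\omega+3ihv,\qquad0\le j\le D',\quad0\le i\le\lfloor\kappa/(6h)\rfloor,$$

lie in different cubes. If two share a cube, order them so that $(j-j')\omega\equiv\theta=sv+\eta$, with $\|\eta\|_\infty\le h$ and either $s=0$ or $3h\le s\le\kappa/2$.

- If $j=j'$, then $s\ge3h$. Every coordinate of $\theta$ has absolute value in $(0,1)$, contradicting $\theta\equiv0$.
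- If $j\ne j'$ and $s=0$, then (C.1) applies to both $\theta$ and $-\theta$. This contradicts $F(\theta)+F(-\theta)\ge2F(0)-\gamma$.
- If $j\ne j'$ and $s\ge3h$, then $g\cdot\theta\ge\kappa(s-h)\ge\frac43s^2$, while $\frac12\|\theta\|_\infty^2\le\frac89s^2$. So $F(\theta)>F(0)$, contradicting (C.1).

This proves the claim, and therefore

$$(D'+1)\big(1+\lfloor\kappa/(6h)\rfloor\big)\le W. \tag{C.4}$$

Since $1+2\kappa/h\le4/h$, (C.3) gives $N\le(8/h)^{m+1}$. Since $1+2\kappa/h\le13(1+\lfloor\kappa/(6h)\rfloor)$, multiplying (C.3) and (C.4) gives $Nn\le52W^2\le52(64/\gamma)^m$. These are the two asserted bounds. □

### C.2 Detuning one channel

**Theorem C.2 (Rotary construction).** *The frequencies (5) admit a code of margin at least $1/((m+3)G)$. Moreover, $\Gamma^{\rm rot}_m(N,D)\ge1/(76G)$.*

*Proof.* First let $s=m-1\ge1$. Suppose that integers $Q\ge G^{s/2}$ and $c_1,\dots,c_s$ satisfy

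$$\frac1s\sum_{r=1}^s\Big(1-\cos\frac{2\pi c_rj}Q\Big)\ge\lambda>0\qquad\text{whenever }Q\nmid j. \tag{C.5}$$

We supply two such choices below. Set $E=\max\{2,\lceil n/Q\rceil\}$, so that $EQ>D$. Define

$$\phi=\frac\pi{2E},\qquad\omega_0=\frac{2\pi}E+\frac\phi N,\qquad\omega_r=\frac{2\pi c_r}{EQ},\qquad\tau=\min\Big(1,\frac{EQ}N\Big)\phi\sin\phi.$$

With $1/\gamma=1/\tau+2/\lambda$, the amplitudes of

$$F(\theta)=\frac\gamma\tau\cos(\theta_0-\phi)+\frac{2\gamma}{\lambda s}\sum_{r=1}^s\cos\theta_r$$

sum to one.

**The margin is at least $\gamma$.** Let $-N<j\le D$ with $j\ne0$, and put $g_j=\cos\phi-\cos(j\omega_0-\phi)$. Channel $0$ contributes $\gamma g_j/\tau$ to $F(0)-F(j\omega)$. The other channels contribute nonnegative amounts.

If $E\nmid j$, the angle $j\omega_0-\phi$ is at distance at least $2\phi$ from $2\pi\mathbb Z$. Since $2\phi\le\pi/2$,

$$g_j\ge\cos\phi-\cos2\phi\ge\phi\sin\phi\ge\tau.$$

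If $E\mid j$, concavity of the cosine on $[0,\pi/2]$ gives

$$g_j=\cos\phi-\cos(\phi-j\phi/N)\ge-\frac jN\,\phi\sin\phi.$$

There are two subcases.

- If $EQ\mid j$, then $j\le-EQ$, because $D<EQ$. So $g_j\ge\tau$.
- Otherwise $g_j\ge-\tau$, because $j<\min(N,EQ)$. The other channels contribute at least $2\gamma$, by (C.5) applied to $j/E$.

The gap is at least $\gamma$ in every case.

**The size of $\tau$.** We have $\phi\sin\phi\ge E^{-2}$ and $E\le2\max(1,n/Q)$. The definition of $G$ gives $N/Q\le G$ and $n^2/Q^2\le Nn/Q^2\le G$. Hence

$$1/\tau\le\max(E^2,EN/Q)\le4G,\qquad 1/\gamma\le4G+2/\lambda. \tag{C.6}$$

For $m=1$, take $Q=1$ and use channel $0$ alone. The second subcase cannot occur, and the margin is at least $\tau\ge1/(4G)$.

**The explicit choice.** Take $b=\lceil\sqrt G\rceil\ge2$, $Q=b^s$, and $c_r=b^{s-r}$. This yields (5). If $Q\nmid j$, write $j=b^{r-1}j'$ with $b\nmid j'$ and $1\le r\le s$. The $r$th summand in (C.5) is at least $1-\cos(2\pi/b)\ge8/b^2\ge2/G$. We may take $\lambda=2/(sG)$, and (C.6) gives $1/\gamma\le(m+3)G$.

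**A choice uniform in $m$.** By Bertrand's postulate there is a prime $Q\in[G^{s/2},2G^{s/2}]$. Choose the $c_r$ independently and uniformly among the nonzero residues. Fix $j$ with $Q\nmid j$, and let $X_r$ be the distance from $c_rj/Q$ to $\mathbb Z$. For $y>0$,

$$\mathbb E\,e^{-X_r^2/(2y)}\le\frac2{Q-1}\sum_{i\ge1}e^{-i^2/(2yQ^2)}\le\sqrt{8\pi y}.$$

Markov's inequality gives $\Pr(\sum_rX_r^2\le sy)\le(8\pi ey)^{s/2}$. This equals $1/Q$ for $y=Q^{-2/s}/(8\pi e)$.

Take a union bound over the $Q-1$ nonzero residues, and use $1-\cos(2\pi X_r)\ge8X_r^2$. Some choice satisfies (C.5) with $\lambda=8y\ge1/(36G)$. Then (C.6) gives $1/\gamma\le76G$. □

### C.3 The sharp constant for one frequency

**Theorem C.3 (Single frequency optimum).** *For $N\ge3$ and $n_*=\min(n,N/2)$,*

$$\Gamma^{\rm rot}_1(N,D)\le\frac{\pi^2}{2n_*(N-n_*)}.$$

*The ratio of the two sides tends to one as $n\to\infty$.*

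*Proof.* We may scale the keys to the unit circle. Positive margin makes them distinct. Let the two circular neighbors of $k_{N-1}$ be $k_{N-1-x}$ and $k_{N-1-y}$, with $x<y$, at angular gaps $a$ and $b$ respectively.

The three distance theorem (Sós, 1958) states that the gaps between adjacent keys are $a$, $b$ and $a+b$, with multiplicities $N-x$, $N-y$ and $x+y-N\ge0$. Summing them gives $ay+bx=2\pi$.

The margin is at most the distance from $k_{N-1}$ to the segment joining its neighbors. This distance is $2\sin(a/2)\sin(b/2)$ if $a,b\le\pi$, and at most $\min(a,b)$ otherwise. In both cases,

$$\gamma\le\frac{ab}2\le\frac{\pi^2}{2xy}.$$

If $x\ge n_*$, then $xy\ge n_*(N-n_*)$, which proves the bound.

If $x<n_*$, then $x\le D$ and $2x<N$. The target $k_x$ competes with both $k_0$ and $k_{2x}$, so $\gamma\le1-\cos a\le a^2/2$. When $a\le b$, we have $a\le2\pi/N$. When $a>b$, we have

$$2\pi=ay+bx\ge\tfrac12(a+b)(x+y)\ge N\sqrt{ab}.$$

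Either way $\gamma\le2\pi^2/N^2$, which is at most the asserted bound.

For the lower bound, the circle suffices when $n\ge N/2$. Otherwise let $x=n$, and let $y$ be the least prime at least $N-n$. Then $y>x$, so the two are coprime. The prime number theorem gives $y\sim N-n$. Put $a=\pi/y$ and $b=\pi/x$.

The lattice generated by $(x,a)$ and $(y,-b)$ contains $(0,2\pi)$. By coprimality it also contains $(1,\omega)$ for some $\omega$. Consider a nonzero lattice point $(j,\theta)=i_1(x,a)+i_2(y,-b)$ with $-b<\theta<a$. Either $i_1,i_2\ge1$, which gives $j\ge N$, or $i_1,i_2\le0$, which gives $j\le-n$.

Thus $j\omega$ avoids the arc $(-b,a)$ modulo $2\pi$ for every nonzero lag $-D\le j<N$. Use frequency $-\omega$, so that $k_{t-j}$ has angle $j\omega$ relative to $k_t$. Point the query at the midpoint of the avoided arc. The margin is at least

$$\cos\frac{b-a}2-\cos\frac{a+b}2=2\sin\frac\pi{2x}\sin\frac\pi{2y}\sim\frac{\pi^2}{2n(N-n)}.\qquad\square$$
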